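# How Much Can Reward Poisoning Force in Contextual Bandits?

Claude

*Autonomous unpublished manuscript*

## Abstract

We study reward poisoning in stochastic contextual bandits. The adversary sees each pulled arm before altering its reward, and the learner does not know the adversary's budget. No learner is robust in this model on every environment, so we ask how robust each environment can be made.

We first determine exactly what an adversary can force on all no-regret learners, for any per-round goal and any budget. The answer is a concave curve generated by attacks that imitate another model in the reward class. Our main result is that, for every convex class, a single learner attains this curve on all environments, goals and budgets at once, up to a factor of two in the budget. The factor two is optimal already for linear rewards, and without convexity no constant factor is possible. For linear rewards, the learner keeps the optimal $\tilde O(d\sqrt T)$ regret on clean data, and the asymptotic guarantee is attainable in polynomial time. As a consequence, we characterize the environments in which an unknown budget $C$ costs only $O(C)$ regret.

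## 1 Introduction

A bandit algorithm collects its own training data. An adversary who alters a few rewards can therefore change which arms the algorithm goes on to sample, and the error may never be corrected. Cheap attacks of this kind are known for multi-armed and contextual bandits (Jun et al., 2018; Liu and Shroff, 2019; Garcelon et al., 2020). When the attack budget is unknown, there is no defense in the worst case: a linear bandit algorithm with regret $R$ on clean data can be driven to linear regret at cost $O(R)$ (Bogunovic et al., 2021; He et al., 2022).

Wang, Xu and Wang (2022) showed that individual environments can be much safer. For a fixed set of linear arms, they gave a convex program that tests whether a target arm can be forced at sublinear cost. Similar tests followed for combinatorial bandits and linear MDPs (Balasubramanian et al., 2024; Aguilar Escamilla et al., 2026). These tests concern an adversary who wants its target played in almost every round and spends $o(T)$. They do not say what a given budget buys, whether regret stays small, or which algorithm a defender should run. On the defensive side, Bogunovic et al. (2021) showed that diverse contexts suffice for robustness to an unknown budget, but gave no matching necessary condition.

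We answer these questions for contextual bandits with general reward classes. Call an attack a *decoy attack* if it makes the rewards look exactly as they would under another model in the class. Such an attack is undetectable, so every no-regret learner falls for it. We construct a learner against which nothing else works much better. **Whatever an adversary achieves against this learner at cost $C$, it can achieve against every no-regret learner at cost $2C+o(T)$.**

Our contributions are the following.

- **Exact attackability (Theorem 1).** For any compact reward class in which ties can be perturbed away, we characterize the gain that a budget $cT$ can force on every no-regret learner. It equals $T\Phi(c)+o(T)$ for an explicit concave function $\Phi$.
- **One defense for all environments (Theorems 2 and 3).** For convex classes, one learner limits every attack of cost $cT$ to gain $T\Phi(2c)+o(T)$. It does not know the true model, the context distribution, the goal or the budget. It also retains the guarantee of any given base algorithm, up to a slowly growing factor and an estimation term. For linear rewards we give a polynomial-time version.
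- **The regret cost of an unknown budget (Corollaries 2 and 3).** Regret $O(C)+o(T)$ is attainable exactly when an index $\kappa$ of the environment is finite. No no-regret learner has a coefficient of $C$ below $\kappa$, and ours has $2\kappa$. For $k$ random linear arms per round, $\kappa=O(\sqrt{\log k})$, whereas the bounds of Bogunovic et al. (2021) and He et al. (2022) have a coefficient of order at least $d$.
- **Sharpness (Theorem 4).** The factor two cannot be reduced, and convexity cannot be dropped.

## 2 Preliminaries

**Contextual bandit.** There are $T\ge 8$ rounds. In round $t$, a set $A_t$ of at most $k$ arms is drawn independently from a distribution $\mathcal D$. An arm may encode a context together with an action. The learner pulls $x_t\in A_t$, which generates the reward $r_t=f^*(x_t)+\eta_t$. The noises $\eta_t$ are i.i.d., zero-mean and 1-sub-Gaussian.

The unknown $f^*$ belongs to a known class $\mathcal F$ of measurable $[-1,1]$-valued functions, which is compact in the sup norm. We write $N(\gamma)$ for the size of a smallest $\gamma$-net contained in $\mathcal F$. In the *linear* case, $f(x)=x^{\mathsf T}\theta$ with $x,\theta$ in the unit ball of $\mathbb R^d$, and $N(\gamma)\le(3/\gamma)^d$. The setting of Wang, Xu and Wang (2022) is the linear case with a constant arm set.

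The regret is
$$\mathrm{Reg}_T=\mathbb E\sum_{t=1}^T\Big(\max_{x\in A_t}f^*(x)-f^*(x_t)\Big).$$
A learner may depend on $T$. It is *no-regret* if, without an attack, $\mathrm{Reg}_T=o(T)$ for every $f^*\in\mathcal F$.

**Regular models.** A model $g\in\mathcal F$ is *regular* if it has a unique best arm $\pi_g(A)$ for $\mathcal D$-almost every $A$. We assume that regular models are dense in $\mathcal F$. For convex classes, it suffices that $\mathcal F$ *separates arms*: any two distinct arms offered together receive different values under some $f\in\mathcal F$.

**Lemma 1.** *Let $\mathcal F$ be convex and separate arms. Given $f\in\mathcal F$ and $\gamma\in(0,1]$, one can sample, without knowing $\mathcal D$, an almost surely regular $g\in\mathcal F$ with $\|g-f\|_\infty\le\gamma$.*

The proof is in Appendix A.1. The lemma covers linear classes, bounded Lipschitz classes on compact domains, and RKHS balls of continuous point-separating kernels on compact domains.

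**Threat model.** The adversary knows the environment and the learner. It sees everything up to and including $r_t$, even the learner's past random choices, and delivers $\tilde r_t=r_t+\Delta r_t$. Its cost is $C=\mathbb E\sum_t|\Delta r_t|$.

A *goal* is a measurable function $u(A,x)\in[0,2]$, and the adversary's gain is
$$\mathrm{Gain}_T(u)=\mathbb E\sum_{t=1}^T u(A_t,x_t).$$
Indicator goals express promoting an item, suppressing a category, or imposing a policy. The goal $u(A,x)=\max_{x'\in A}f^*(x')-f^*(x)$ gives the regret.

**Clipping.** Let $B=1+\sqrt{2\log T}$, and let $y_t$ be $\tilde r_t$ clipped to $[-B,B]$. Clipping is 1-Lipschitz, and it moves the mean of a clean reward by at most $\mathbb E(|\eta_t|-B+1)_+\le 2/T$. Hence
$$y_t=f^*(x_t)+\zeta_t+c_t,\qquad |\zeta_t|\le 2B,\qquad |c_t|\le|\Delta r_t|+2/T. \tag{1}$$
Here $\zeta_t$ is the centered, clipped clean reward. It has mean zero given everything up to the pull of $x_t$. Note that $\mathbb E\sum_t|c_t|\le C+2$.

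## 3 The Attackability of a Contextual Bandit Environment

**Definition 1 (Attackability).** Let $c\ge0$. An environment $\langle\mathcal D,\mathcal F,f^*\rangle$ is *$(c,v)$-attackable* for a goal $u$ if, for every no-regret learner, there are attacks, one for each horizon, with cost at most $cT+o(T)$ and gain at least $vT-o(T)$.

For $c=0$, $v=1$ and $u$ the indicator of a target arm, this is the notion of Wang, Xu and Wang (2022), stated in expectation.

Suppose the adversary imitates a regular model $g$, and the learner responds by following $\pi_g$. The adversary's *price* and *gain* per round are then
$$p(g)=\mathbb E_A\big|g(\pi_g(A))-f^*(\pi_g(A))\big|,\qquad U(g)=\mathbb E_A\,u(A,\pi_g(A)).$$
The price counts only the arms that $g$ recommends, since the other arms are rarely pulled.

**Definition 2 (Attackability curve and index).** For $c>0$, let
$$\Phi_u(c)=\sup\big\{\mathbb E_{g\sim\nu}U(g):\ \mathbb E_{g\sim\nu}\,p(g)\le c\big\}, \tag{2}$$
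where $\nu$ ranges over finitely supported distributions on regular models. Set $\Phi_u(0)=\lim_{c\downarrow0}\Phi_u(c)$. For the regret goal we write $\Phi_{\rm reg}$ and $U_{\rm reg}$. The *regret index* is
$$\kappa=\sup_{c>0}\frac{\Phi_{\rm reg}(c)}{c}=\sup_{g\text{ regular}}\frac{U_{\rm reg}(g)}{p(g)}\in[0,\infty],$$
with the convention $0/0=0$.

Program (2) is feasible because regular models approximate $f^*$. The function $\Phi_u$ is nonnegative, nondecreasing, concave and continuous on $[0,\infty)$.

**Example 1.** Take the three arms of Wang, Xu and Wang (2022): $x_1=(0,1)$, $x_2=(1,2)$ and $x_3=(-1,2)$. Let $\theta^*=(1,1)$ and $\|\theta\|\le2$, ignoring normalization. Arm $x_1$ is uniquely best exactly when $\theta_2<-|\theta_1|$. The prices of these models have infimum 1, so the curve for promoting $x_1$ is $\min\{c,1\}$. This target is expensive, but the environment is still unsafe. The model $\theta=(-1,0)$ recommends $x_3$ at price zero, so $\Phi_{\rm reg}(0)=2$.

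**Theorem 1 (Characterization of attackability).** *For every goal $u$ and every $c\ge0$, the environment is $(c,v)$-attackable if and only if $v\le\Phi_u(c)$.*

This theorem does not require convexity. All our upper bounds on the gain use the following lemma.

**Lemma 2.** *Suppose that, in a random set $S$ of rounds, the learner pulls $x_t=\pi_{g_t}(A_t)$ with $g_t$ regular. Suppose that $g_t$ and the event $\{t\in S\}$ are determined before $A_t$ is drawn. If $\mathbb E\sum_{t\in S}|g_t(x_t)-f^*(x_t)|\le W$, then*
$$\mathbb E\sum_{t\in S}u(A_t,x_t)\le T\,\Phi_u(W/T).$$

*Proof.* Let $p_t=p(g_t)$ for $t\in S$, and $p_t=0$ otherwise. Conditioning on the history before $A_t$ gives $\mathbb E\sum_tp_t\le W$. The conditional gain counted in round $t$ is $U(g_t)\mathbf 1\{t\in S\}\le\Phi_u(p_t)$. Apply Jensen's inequality and monotonicity. ∎

*Proof of Theorem 1.* **Sufficiency.** We randomize the oracle attack of Wang, Xu and Wang (2022).

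> **Algorithm 1: Decoy Attack**
>
> 1. Before the first round, draw $g\sim\nu$.
> 2. In every round, deliver $\tilde r_t=r_t+g(x_t)-f^*(x_t)$.

Given $g$, the learner sees exactly the clean environment $g$, so its regret with respect to $g$ is $o(T)$. Let $\mathrm{gap}_g(A)$ be the difference between the two largest values of $g$ on $A$, or $\infty$ if $|A|=1$. For each $\delta>0$, the expected number of rounds with $x_t\ne\pi_g(A_t)$ is at most
$$T\,\mathbb P(\mathrm{gap}_g(A)\le\delta)+o(T)/\delta .$$
Since $g$ is regular, this number is $o(T)$. The attack therefore costs $T\,\mathbb E_\nu p(g)+o(T)$ and gains $T\,\mathbb E_\nu U(g)-o(T)$.

Choose $\nu_j$ with average price at most $c+1/j$ and average gain at least $\Phi_u(c)-1/j$. Letting $j$ grow slowly enough with $T$ proves sufficiency.

**Necessity.** We need one no-regret learner that limits the gain at $f^*$. It explores briefly, fits a regular model $g$, and follows $\pi_g$. Meanwhile it checks that the delivered rewards move away from $f^*$ by as much as $g$ predicts. If they do not, it switches to a policy that is nearly optimal for $f^*$.

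Appendix A.2 shows that this learner is no-regret, and that it satisfies Lemma 2 with $W=C+o(T)$ and $|S|=T-o(T)$. Continuity of $\Phi_u$ finishes the proof. ∎

**Corollary 1 (Fixed linear arms).** *For a target arm $\tilde x$, let*
$$\epsilon^*=\max\Big\{\min_{x\ne\tilde x}(\tilde x-x)^{\mathsf T}\theta:\ \|\theta\|\le1,\ \tilde x^{\mathsf T}\theta=\tilde x^{\mathsf T}\theta^*\Big\}.$$
*The target is $(0,1)$-attackable if and only if $\epsilon^*\ge0$ and $\tilde x$ is a vertex of the convex hull of the arms.*

*Proof.* We have $\Phi_u(0)=1$ exactly when there are models of arbitrarily small price under which $\tilde x$ is uniquely best. If so, $\tilde x$ is a vertex, and a limit point of these models shows $\epsilon^*\ge0$. Conversely, let $\theta_0$ attain $\epsilon^*\ge0$, and let $\tilde x$ be uniquely best under $\theta_1$. Use $(1-s)\theta_0+s\theta_1$ with $s\downarrow0$. ∎

For $\epsilon^*\neq0$, this is Theorem 1 of Wang, Xu and Wang (2022). That theorem classifies $\epsilon^*=0$ as unattackable. When the target is a vertex, however, a slowly vanishing perturbation breaks the tie at cost $o(T)$.

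## 4 Effective Defenses without Knowledge of the True Model

The learner in the necessity proof is built around $f^*$. This is allowed by Definition 1, but a real defender cannot run such a learner. The difficulty is that an adversary need not imitate any model. When the rewards fit no member of $\mathcal F$, the learner may know that it is under attack, yet it must still act well for every possible $f^*$ at once.

**Guarded Greedy.** Our defense mostly follows the best arm of an estimated model. The estimate comes from a game between two online learners. A *tester* looks for the direction in which the predictions are wrong, and a *forecaster* moves within $\mathcal F$ to correct them.

A fraction $\varepsilon$ of the rounds goes to a base learner $\mathsf L$, which supplies exploration. We say that $\mathsf L$ has guarantee $(R,\bar C)$ if, whenever $\sum_t|\Delta r_t|\le\bar C$ almost surely,
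$$\sum_{t=1}^T\Big(\max_{x\in A_t}f^*(x)-f^*(x_t)\Big)\le R\quad\text{with probability at least }1-1/T.$$
The choice $\bar C=0$ is allowed. The base learner is retired if it falls far behind the greedy rounds.

> **Algorithm 2: Guarded Greedy**
>
> **Inputs:** $\varepsilon\in[0,1/2]$; $\gamma\in(0,1]$; a $\gamma$-net $\mathcal G\subseteq\mathcal F$ of size $N=N(\gamma)$; a base learner $\mathsf L$ with guarantee $(R,\bar C)$.
>
> **Initialize:** $\rho_1,q_1$ uniform on $\mathcal G$; $Z=0$; $\alpha=\sqrt{2\log N/T}$; $b=R+\bar C+2+3B\sqrt{2T\log T}$.
>
> For $t=1,\dots,T$:
>
> 1. Set $\bar g_t=\sum_f\rho_t(f)f$. Sample a regular $g_t$ within $\gamma$ of $\bar g_t$, using Lemma 1.
> 2. If $\mathsf L$ is active, draw $\xi_t\sim\mathrm{Bernoulli}(\varepsilon)$. Otherwise set $\xi_t=0$.
> 3. Observe $A_t$. If $\xi_t=1$, let $\mathsf L$ choose $x_t$ and pass it $\tilde r_t$. Otherwise pull $x_t=\pi_{g_t}(A_t)$.
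> 4. Set $m_t=\bar g_t(x_t)$, $s_t(f)=\operatorname{sign}(f(x_t)-m_t)$ and $\varphi_t=\sum_fq_t(f)s_t(f)$. Update
> $$q_{t+1}(f)\propto q_t(f)\,e^{\alpha s_t(f)(y_t-m_t)/(B+1)},\qquad \rho_{t+1}(f)\propto\rho_t(f)\,e^{\alpha\varphi_tf(x_t)}.$$
> 5. If $\mathsf L$ is active, add $(\varepsilon-\xi_t)y_t$ to $Z$. If now $Z>b$, retire $\mathsf L$ permanently.

**Theorem 2 (One defense for all environments).** *Let $\mathcal F$ be convex and separate arms, and put*
$$\Gamma=(B+2)\sqrt{2T\log N(\gamma)}+4\gamma T+4 .$$
*For every $\mathcal D$, every $f^*\in\mathcal F$ and every attack of any cost $C$, Algorithm 2 satisfies the following.*

*(a) For every goal $u$,*
$$\mathrm{Gain}_T(u)\le T\,\Phi_u\!\Big(\frac{2C+\Gamma}{T}\Big)+2\varepsilon T .$$

*(b) The regret also satisfies*
$$(1-\varepsilon)\,\mathrm{Reg}_T\le T\,\Phi_{\rm reg}\!\Big(\frac{2C+\Gamma}{T}\Big)+C+R+\bar C+O(\sqrt T\log T).$$

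*(c) If $\varepsilon>0$ and $\sum_t|\Delta r_t|\le\bar C$ almost surely, then*
$$\mathrm{Reg}_T\le\frac{R+2\bar C+\Gamma+2}{\varepsilon}+4 .$$

By compactness, letting $\gamma\to0$ slowly gives $\Gamma=o(T)$. A base learner with $R=o(T)$ and $\bar C=0$ always exists: run Exp4.P (Beygelzimer et al., 2011) with clipped rewards on the greedy policies of a net. Now let $\varepsilon\to0$ slowly. Part (c) shows that Algorithm 2 is no-regret, and part (a) limits a budget $cT$ to gain $T\Phi_u(2c)+o(T)$. By Theorem 1, a budget $2cT+o(T)$ forces that gain on every no-regret learner.

The proof rests on an estimate that stays inside $\mathcal F$ and whose total absolute error is twice the attack cost, plus a statistical term. The bound holds however the arms are chosen.

**Lemma 3 (Estimation under poisoning).** $\ \mathbb E\sum_t|g_t(x_t)-f^*(x_t)|\le 2C+\Gamma$.

*Proof.* Convexity gives $\bar g_t\in\mathcal F$, so Step 1 is well defined. We use the standard bound for exponential weights (Cesa-Bianchi and Lugosi, 2006, Theorem 2.2). On any sequence of gains in $[-a,a]$, the rate $\alpha/a$ has regret at most $a\Lambda$, where $\Lambda=\sqrt{2T\log N}$.

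Fix $f\in\mathcal G$ with $\|f-f^*\|_\infty\le\gamma$, and write $s_t=s_t(f)$. On every sample path, the two updates give
$$\sum_t(s_t-\varphi_t)(y_t-m_t)\le(B+1)\Lambda,\qquad \sum_t\varphi_t\,(f(x_t)-m_t)\le\Lambda .$$
Since $|f(x_t)-m_t|=s_t(f(x_t)-m_t)$, we have the identity
$$|f(x_t)-m_t|=(s_t-\varphi_t)(y_t-m_t)+\varphi_t(f(x_t)-m_t)+(\varphi_t-s_t)(y_t-f(x_t)).$$
The first two terms sum to at most $(B+2)\Lambda$.

In the third term, the multiplier $\varphi_t-s_t$ has absolute value at most 2 and is determined before the reward is drawn. By (1), these terms have expected sum at most $2(C+2)+2\gamma T$. Replacing $f$ by $f^*$ and $\bar g_t$ by $g_t$ adds at most $2\gamma T$. ∎

The next lemma converts estimation error into the three guarantees. It is proved in Appendix B.1.

**Lemma 4.** *Run Steps 2, 3 and 5 with any regular models $g_t$ chosen before $\xi_t$ and $A_t$ are drawn. Let $W=\mathbb E\sum_t|g_t(x_t)-f^*(x_t)|$. Then:*

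*(a) $\mathrm{Gain}_T(u)\le T\Phi_u(W/T)+2\varepsilon T$.*

*(b) $(1-\varepsilon)\mathrm{Reg}_T\le T\Phi_{\rm reg}(W/T)+C+b+B+2$.*

*(c) Under the conditions of Theorem 2(c), $\mathrm{Reg}_T\le(R+2+W)/\varepsilon+4$.*

*Proof of Theorem 2.* Substitute Lemma 3 into Lemma 4. ∎

**Regret under an unknown budget.** We can now say when regret can be linear in the attack cost.

**Corollary 2.** *Let $\mathcal F$ be convex and separate arms. One no-regret learner has $\mathrm{Reg}_T\le2\kappa C+o(T)$ on every environment with $\kappa<\infty$. On any environment, no no-regret learner guarantees $\mathrm{Reg}_T\le\kappa'C+o(T)$ for a constant $\kappa'<\kappa$.*

*In the linear case, the learner can be chosen to have regret $\tilde O(d\sqrt T)$ whenever $\sum_t|\Delta r_t|\le\sqrt T$ almost surely, and under every attack*
$$\mathrm{Reg}_T\le(1+o(1))(2\kappa+1)\,C+\tilde O\big(d\sqrt T+\kappa\sqrt{dT}\big).$$

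*Proof.* The first claim follows from Theorem 2(a) and $\Phi_{\rm reg}(c)\le\kappa c$. For the second, apply Theorem 1 at a point $c$ with $\Phi_{\rm reg}(c)>\kappa'c$.

For linear rewards, take $\gamma=1/T$ and $\varepsilon=1/\log T$, so that $\Gamma=O(\sqrt{dT}\log T)$. Let $\mathsf L$ be CW-OFUL, which has $R=\tilde O(d\sqrt T+d\bar C)$ (He et al., 2022), with $\bar C=\sqrt T$. Apply parts (b) and (c). ∎

Context diversity is one way for $\kappa$ to be finite. Suppose $\mathbb E[\pi_\theta(A)\pi_\theta(A)^{\mathsf T}]\succeq\lambda_0I$ for all regular $\theta$. Then $p(\theta)\ge\lambda_0\|\theta-\theta^*\|$ and $U_{\rm reg}(\theta)\le2\|\theta-\theta^*\|$, so $\kappa\le2/\lambda_0$. This is the dependence found by Bogunovic et al. (2021). For arms in the unit ball, $1/\lambda_0$ is at least $d$, while $\kappa$ can be far smaller.

**Corollary 3.** *Suppose each $A_t$ consists of $k\ge2$ independent uniform unit vectors, with $\log(2k)\le d/8$. Then $\kappa\le14\sqrt{\log(2k)}$ for every $\theta^*$. In particular, Algorithm 2 with $\varepsilon=0$ and $\gamma=1/T$ has*
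$$\mathrm{Reg}_T=O\Big(\sqrt{\log k}\,\big(C+\sqrt{dT}\log T\big)\Big)$$
*for every unknown $C$.*

The proof is in Appendix B.2.

**A polynomial-time defense.** For linear rewards, the net in Algorithm 2 has exponential size. Replacing the tester by a kernel method removes the net. This increases the sublinear term but keeps the factor two.

**Theorem 3.** *For linear contextual bandits, there is a learner running in time $\mathrm{poly}(d,k,T)$ with regret $\tilde O(d\sqrt T)$ on clean data such that, for every environment, goal and attack,*
$$\mathrm{Gain}_T(u)\le T\,\Phi_u\!\Big(\frac{2C}{T}+\frac{K}{\sqrt{\log T}}\Big)+\frac{2T}{\log T}.$$
*Here $K$ is an absolute constant.*

The proof is in Appendix B.3.

## 5 Limits of a Single Defense

Theorem 1 has factor one for each environment separately. A learner that must protect all environments cannot match it.

**Theorem 4.** *(i) For every $\lambda\in(0,2)$, there are a linear contextual bandit and constants $c,a>0$ with the following property. For every learner and every $T$, some $\theta^*$ and some attack of cost at most $cT$ give*
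$$\mathrm{Reg}_T\ge T\big(\Phi_{\rm reg}(\lambda c)+a\big).$$
*(ii) If the class may be finite and nonconvex, the same holds for every $\lambda>0$.*

*Proof.* (i) Let $n\ge2$, $d=n^2$ and $\beta=1/(n(d+1))$. Let $v_0$ be the all-ones vector and $v_i=e_i$ for $1\le i\le d$. Each round draws $i$ uniformly from $\{0,\dots,d\}$ and offers the arms
$$v_i+\beta\mathbf 1_J,\qquad J\subseteq[d],\ |J|=n.$$
Dividing the arms by $2n$ puts them in the unit ball and scales costs and regrets equally, so we omit this normalization. Under $\theta^*=e_j$, a pull has regret $\beta\mathbf 1\{j\notin J\}$.

*Harmful decoys are expensive.* A regular $\theta$ recommends the set $J$ of its $n$ largest coordinates. Suppose $j\notin J$, and write
$$\delta=\theta-e_j,\qquad D=\sum_{i=0}^d|v_i^{\mathsf T}\delta|=\Big|\sum_i\delta_i\Big|+\|\delta\|_1.$$
If $\theta_j\le1/n$, the triangle inequality gives $D\ge2|\delta_j|\ge2(1-1/n)$. If $\theta_j>1/n$, then $n$ other coordinates exceed $\theta_j$, so $D\ge1-\theta_j+n\theta_j\ge2(1-1/n)$. Since $|\mathbf 1_J^{\mathsf T}\delta|\le D$,
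$$p(\theta)\ge\frac{D}{d+1}-\beta D\ge p_0:=\frac{2(1-1/n)^2}{d+1}.$$
Thus $\Phi_{\rm reg}(c')\le\beta c'/p_0$ for every $c'$.

*An inconsistent attack is cheaper.* Subtract $\mathbf 1\{i=j\}+\beta\mathbf 1\{j\in J\}$ from every reward. The expected cost per round is at most $c=(1+1/n)/(d+1)$. The learner sees $\mathbf 1\{i=0\}+\eta_t$, whatever $j$ is. Some $j$ therefore belongs to at most an $n/d=1/n$ fraction of the chosen sets, in expectation. For that $j$,
$$\frac{\mathrm{Reg}_T}{T}\ge\beta\Big(1-\frac1n\Big),\qquad \Phi_{\rm reg}(\lambda c)\le\beta\,\frac{\lambda(1+1/n)}{2(1-1/n)^2}.$$
For large $n$, the first bound strictly exceeds the second.

(ii) Take $k$ fixed arms and the models $f_j(x)=\mathbf 1\{x=j\}$. Every false model has price 1 and regret 1, so $\Phi_{\rm reg}(c)=\min\{c,1\}$. The attack that lowers the best arm's mean to zero makes the learner's view independent of $j$. Some $j$ is then pulled at most $T/k$ times in expectation. For that $j$, the cost is at most $T/k$ and the regret is at least $(1-1/k)T$. Take $c=1/k$ and $k>\lambda+1$. ∎

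## 6 Related Work

The closest work is that of Wang, Xu and Wang (2022), from which we take the view of attackability as a property of the environment, and the oracle attack. Balasubramanian et al. (2024) and Aguilar Escamilla et al. (2026) developed sublinear-cost characterizations for feedback models that we do not treat.

Against an adversary who commits before seeing the arm, an unknown budget can be tolerated in the worst case (Lykouris et al., 2018; Wei et al., 2022). Against our adversary, the minimax results need a bound on the budget (He et al., 2022; Liu et al., 2024; Di and Gu, 2026). The greedy result of Bogunovic et al. (2021) needs no such bound. It also allows adaptively chosen smoothed contexts, which lie outside our i.i.d. model.

The term *decoy* comes from Slivkins, Xu and Zuo (2025), who study greedy algorithms without an adversary. In our notation, they show for finite problems that greedy can fail exactly when some model has zero price and positive regret. Theorem 1 shows that these are also exactly the finite instances on which a sublinear attack forces linear regret.

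Theorem 2 is an interactive counterpart of the factor-two robustness of minimum-distance estimators (Donoho and Liu, 1988). Our estimator combines sign tests in the style of Yatracos (1985) with no-regret dynamics for games (Freund and Schapire, 1999). Paes Leme et al. (2022) obtained absolute error linear in the corruption for contextual search. Reducing decision making to online estimation follows Foster et al. (2021). Theorem 3 uses kernel approximation of the sign function (Shalev-Shwartz et al., 2011) and a constraint-removal idea of Cutkosky and Orabona (2018).

## 7 Conclusion

One curve describes what reward poisoning can force in a contextual bandit environment. For convex classes, a single learner attains that curve everywhere up to a factor of two in the budget, and no learner has a smaller factor in general.

Several questions remain. The curve does not distinguish between different sublinear budgets when $\Phi_u(0)>0$. The polynomial-time defense has slack $T/\sqrt{\log T}$ in the budget, compared with $\tilde O(\sqrt{dT})$ for Algorithm 2, and we have not determined how much of this gap is necessary. Our results also do not cover adversarial contexts or reinforcement learning.

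## A Details on the Attackability of Contextual Bandits

### A.1 Proof of Lemma 1

Let $f_1,f_2,\dots$ be dense in $\mathcal F$, and let $w_1,w_2,\dots$ be independent and uniform on $[0,1]$. Put
$$g=f+\frac\gamma2\sum_{j\ge1}2^{-j}w_j(f_j-f).$$
Since $\mathcal F$ is closed and convex, $g\in\mathcal F$. Also $\|g-f\|_\infty\le\gamma$.

Fix distinct arms $x,x'$ offered together. Write $a=f(x)-f(x')$ and $a_j=f_j(x)-f_j(x')$. Separation and density imply that some $a_j$ is nonzero. If every $a_j$ equals $a$, then $g(x)-g(x')=a\ne0$. Otherwise $g(x)-g(x')$ is a nonconstant affine function of some $w_j$, and so it vanishes with probability zero. Thus each fixed arm set almost surely has no ties. By Fubini's theorem, $g$ is almost surely regular. ∎

### A.2 Necessity Proof of Theorem 1

By compactness and density, there are $\gamma=\gamma_T\to0$ and $\gamma$-nets $\mathcal G$ of regular models with $|\mathcal G|\le T$. The learner pulls uniformly from $A_t$ for $n=\lceil T^{3/4}\rceil$ rounds. It then selects $g\in\mathcal G$ minimizing $\sum_{t\le n}(g(x_t)-y_t)^2$.

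Consider clean data from any $f\in\mathcal F$. By Hoeffding's inequality, the largest deviation of an average squared loss from its mean, over $\mathcal G$, has expectation $O(B^2\sqrt{\log T/n})$. Hence the mean squared distance between $g$ and $f$ under uniform pulls is at most $\gamma^2+o(1)$, uniformly in $f$. Since $|A|\le k$, there is a sequence $\delta=\delta_T\to0$, independent of $f$, such that
$$\mathbb E\sum_{x\in A}|g(x)-f(x)|\le\delta^2\qquad\text{and}\qquad\delta^2T\ge B\sqrt T. \tag{3}$$

After exploring, the learner follows $\pi_g$ and tracks
$$Z_t=\sum_{n<s\le t}\sigma_s\,(g(x_s)-y_s),\qquad\sigma_s=\operatorname{sign}(g(x_s)-f^*(x_s)).$$
Once $Z_t>\delta T$, it switches permanently to $\pi_{g^\circ}$, where $g^\circ\in\mathcal G$ is within $\gamma$ of $f^*$.

*The learner is no-regret.* On clean data from $f$, equations (1) and (3) and Doob's inequality give $\mathbb E\max_t|Z_t|=O(\delta^2T)$. So it switches with probability $O(\delta)$. By (3), following $\pi_g$ has expected regret at most $\delta^2$ per round. The total regret is $O(n+\delta T)=o(T)$.

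*The adversary pays the full price at $f^*$.* Under $f^*$ and any attack, each round that follows $\pi_g$ satisfies
$$|g(x_t)-f^*(x_t)|=\sigma_t(g(x_t)-y_t)+\sigma_t(\zeta_t+c_t).$$
Up to the switch, the first terms sum to at most $\delta T+B+1$. The second terms have expected sum at most $C+2$. After the switch, the error of $g^\circ$ is at most $\gamma$ per round. Lemma 2 therefore applies with $S=\{n+1,\dots,T\}$ and $W=C+o(T)$. The first $n$ rounds add at most $2n=o(T)$ to the gain. ∎

## B Details on Defenses without Knowledge of the True Model

### B.1 Proof of Lemma 4

(a) Apply Lemma 2 to the rounds with $\xi_t=0$. The other rounds number at most $\varepsilon T$ in expectation, and each gains at most 2.

(b) Let $v_t=\max_{x\in A_t}f^*(x)$ and $\ell_t=v_t-f^*(x_t)\ge0$. By (1), while $\mathsf L$ is active,
$$Z_t=M_t+\sum_{s\le t}(\varepsilon-\xi_s)c_s+\sum_{s\le t}(\xi_s-\varepsilon)\ell_s,\qquad M_t=\sum_{s\le t}(\varepsilon-\xi_s)(v_s+\zeta_s). \tag{4}$$
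The coin $\xi_s$ is independent of $A_s$, so $M_t$ is a martingale. Its increments are bounded by $3B$.

At the last active round, $Z\le b+B$. Taking expectations in (4) at that stopping time gives
$$\mathbb E\sum_t\xi_t\ell_t\le\varepsilon\,\mathrm{Reg}_T+b+B+C+2 .$$
By Lemma 2, the rounds with $\xi_t=0$ contribute at most $T\Phi_{\rm reg}(W/T)$. Adding the two bounds proves (b).

(c) The rounds with $\xi_t=1$ form an initial segment of a run of $\mathsf L$ under an adaptive attack of total size at most $\bar C$. Complete this run without further attack. Since regret increments are nonnegative, $\sum_t\xi_t\ell_t\le R$ with probability at least $1-1/T$. In particular, $\mathbb E\sum_t\xi_t\ell_t\le R+2$.

By the maximal Azuma inequality, $\max_tM_t\le3B\sqrt{2T\log T}$ with probability at least $1-1/T$. On these two events, (4) gives $Z_t\le b$ throughout. So $\mathsf L$ is retired with probability at most $2/T$, and rounds after retirement contribute at most 4 to the regret.

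In an active round, let $x^{\mathsf L}_t$ be the arm that $\mathsf L$ would choose, and let $x_t^{\mathsf G}=\pi_{g_t}(A_t)$. Neither depends on $\xi_t$. Write $e_t(x)=|g_t(x)-f^*(x)|$. Since $g_t(x^{\mathsf G}_t)\ge g_t(x^{\mathsf L}_t)$, whichever arm is pulled we have
$$\ell_t\le\big[v_t-f^*(x_t^{\mathsf L})+e_t(x^{\mathsf L}_t)\big]+e_t(x^{\mathsf G}_t).$$
Each value of $\xi_t$ has conditional probability at least $\varepsilon$. The expectation of the right side is therefore at most that of $(\xi_t\ell_t+e_t(x_t))/\varepsilon$. Summing over the active rounds gives at most $(R+2+W)/\varepsilon$. ∎

### B.2 Proof of Corollary 3

For a uniform unit vector $x$ and a fixed unit vector $w$, the variable $x^{\mathsf T}w$ is sub-Gaussian with variance proxy $1/d$. Its second moment is $1/d$ and its fourth is at most $3/d^2$. The maximal inequality and Hölder's inequality give
$$\mathbb E\max_{x\in A}|x^{\mathsf T}w|\le\sqrt{2\log(2k)/d}\le\tfrac12,\qquad\mathbb E|x^{\mathsf T}w|\ge1/\sqrt{3d}.$$

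Let $\theta$ be regular, so that $\theta\neq0$, and put $\delta=\theta-\theta^*$. Optimality of $\pi_\theta$ under $\theta$ gives
$$U_{\rm reg}(\theta)\le2\,\mathbb E\max_{x\in A}|x^{\mathsf T}\delta|\le2\|\delta\|\sqrt{2\log(2k)/d}.$$

Set $w=\theta/\|\theta\|$ and write $\pi_\theta(A)=Mw+\sqrt{1-M^2}\,V$. Here $V$ is uniform on the unit sphere of $w^\perp$ and independent of $M$. Comparison with the best of two arms gives $\mathbb E|M|\ge\frac12\mathbb E|x^{\mathsf T}w|$. Also $\mathbb E\sqrt{1-M^2}\ge1-\mathbb E|M|\ge\frac12$. Using the symmetry $V\mapsto-V$,
$$p(\theta)\ge\max\Big\{|w^{\mathsf T}\delta|\,\mathbb E|M|,\ \ \mathbb E\sqrt{1-M^2}\;\mathbb E|V^{\mathsf T}\delta|\Big\}\ge\frac{\|\delta\|}{2\sqrt{6d}} .$$
Hence $\kappa\le8\sqrt{3\log(2k)}\le14\sqrt{\log(2k)}$. The regret bound follows from Theorem 2(a). ∎

### B.3 Proof of Theorem 3

We construct efficient estimates $\bar\theta_t$ in the unit ball. Write $m_t=x_t^{\mathsf T}\bar\theta_t$ and $e_t=x_t^{\mathsf T}\theta^*-m_t$. We will show that, however the arms are chosen,
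$$\mathbb E\sum_t|e_t|\le\begin{cases}2C+O(T/\sqrt{\log T})&\text{under any attack},\\ \tilde O(\sqrt{dT})&\text{on clean data}.\end{cases} \tag{5}$$

This suffices for the theorem. Let $g_t$ have parameter $(1-1/T)\bar\theta_t+\omega_t/T$, with $\omega_t$ uniform in the unit ball. This model is almost surely regular, and the perturbation adds at most 2 to the total error. Apply Lemma 4(a) and (c) with $\varepsilon=1/\log T$. As base learner use OFUL, which has $R=\tilde O(d\sqrt T)$ for $\bar C=0$ (Abbasi-Yadkori et al., 2011).

**A polynomial sign test.** Let $n$ be the largest odd integer at most $\frac12\log_2T$. Write the Fourier expansion of the majority of $n$ signs as $\sum_{S\subseteq[n]}a_S\prod_{i\in S}z_i$, so that $\sum_Sa_S^2=1$. Its expectation under independent signs of mean $s\in[-1,1]$ is
$$P(s)=\sum_Sa_Ss^{|S|}\in[-1,1].$$
Hoeffding's inequality gives $|s|-sP(s)\le2|s|e^{-ns^2/2}\le2/\sqrt n$. With $s_t=P(e_t/2)$, it follows that
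$$|e_t|\le s_te_t+4/\sqrt n. \tag{6}$$

Define $\psi(w)=(w^{\otimes|S|})_{S\subseteq[n]}$, so that $\langle\psi(w),\psi(w')\rangle=(1+w^{\mathsf T}w')^n$. Put
$$w_t=\frac{(x_t,m_t)}{\sqrt2},\qquad v=\frac{(\theta^*,-1)}{\sqrt2},\qquad Q^*=(a_Sv^{\otimes|S|})_{S\subseteq[n]}.$$
Then $\|Q^*\|\le1$, $\|\psi(w_t)\|\le2^{n/2}\le T^{1/4}$, and $s_t=\langle Q^*,\psi(w_t)\rangle$.

**The tester.** Start from $Q_1=0$. Let $h_t=\langle Q_t,\psi(w_t)\rangle$, and let $\varphi_t$ be $h_t$ clipped to $[-1,1]$. Set $b_t=0$ if $|h_t|>1$ and $h_t(y_t-m_t)>0$. Otherwise set $b_t=y_t-m_t$. Update
$$Q_{t+1}=Q_t+\frac{b_t\,\psi(w_t)}{(B+1)T^{3/4}} .$$
Each $h_t$ can be computed from $t-1$ kernel evaluations.

We claim that $(s_t-\varphi_t)(y_t-m_t)\le(s_t-h_t)b_t$. This is an equality when $|h_t|\le1$. When $b_t$ is set to zero, the left side is nonpositive because $|s_t|\le1$. In the remaining case, $(h_t-\varphi_t)b_t\le0$, which gives the claim. The usual regret bound for online gradient ascent against $Q^*$ now yields
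$$\sum_t(s_t-\varphi_t)(y_t-m_t)\le(B+1)T^{3/4}. \tag{7}$$

**The forecaster.** In the first stage, $\bar\theta_t$ is produced by Online Newton Step on the losses $(x_t^{\mathsf T}\theta-y_t)^2$ over the unit ball. Its regret on every prefix is $O(B^2d\log T)$ (Hazan et al., 2007). This stage ends after the first round in which
$$\sum_{s\le t}\varphi_s(y_s-m_s)>T/\sqrt{\log T}. \tag{8}$$

In the second stage, the forecaster restarts at zero and runs projected gradient ascent on the gains $\varphi_tx_t^{\mathsf T}\theta$, with step size $1/\sqrt T$. Its regret bound gives $\sum\varphi_te_t\le\sqrt T$ over this stage. The tester runs through both stages without restarting.

**Error under attack.** Let $I_t$ indicate that round $t$ belongs to the second stage. By (1), $y_t-m_t=e_t+\zeta_t+c_t$. Hence
$$\sum_t\varphi_t(y_t-m_t)\le\frac{T}{\sqrt{\log T}}+B+1+\sqrt T+\sum_tI_t\varphi_t(\zeta_t+c_t).$$
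Combining this with (6) and (7),
$$\sum_t|e_t|\le O\Big(\frac{T}{\sqrt{\log T}}\Big)+\sum_t(I_t\varphi_t-s_t)(\zeta_t+c_t).$$
Each multiplier has absolute value at most 2 and is determined before the reward is drawn. Taking expectations gives the first line of (5).

**Error on clean data.** The forecaster's excess squared loss over $\theta^*$ in round $t$ is $e_t^2+2e_t(\zeta_t+c_t)$, and now $\sum_t|c_t|\le2$. Over the first stage, therefore, $\mathbb E\sum e_t^2=\tilde O(d)$. By Cauchy–Schwarz, $\mathbb E\sum|e_t|=\tilde O(\sqrt{dT})$ over that stage.

During the first stage, the left side of (8) is at most
$$\sum_{s\le t}|e_s|+2+\Big|\sum_{s\le t}\varphi_s\zeta_s\Big|.$$
By Doob's inequality, the maximum of this quantity has expectation $\tilde O(\sqrt{dT})$. By Markov's inequality, the second stage is reached with probability $\tilde O(\sqrt{d/T})$. Its total error is at most $2T$, so it contributes $\tilde O(\sqrt{dT})$ in expectation. This proves the second line of (5). ∎
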